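# Lower bounds for discrete approximations of the BLUE in continuous time regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the variance of the best linear unbiased estimator (BLUE) based on $N$ observations of a process and its derivatives approaches the variance of the BLUE based on the whole trajectory. The regression functions are smooth and include a constant. The errors are stationary, with a spectral density between two positive multiples of a Matérn density of smoothness $\nu>0$. For almost every length of the interval, and for every length under Matérn errors, the equidistant design loses $O(1/N)$. Unless $\nu$ is a half-integer, this order is exact even if all existing derivatives are observed at the endpoints. For each $\nu$ we construct spectral densities, arbitrarily close in ratio to the Matérn density, such that on all sufficiently long intervals every design loses at least $c/N$ and the BLUE has no representation by signed measures. Exceptional lengths do occur: given an interval and $\alpha\in(0,1)$, there is a kernel in the class for which every design loses at least $cN^{-\alpha}$.

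## 1. Introduction

Let the observed process be
$$y(t)=\theta^Tf(t)+\epsilon(t),\qquad t\in[0,T],\tag{1.1}$$
with unknown $\theta\in\mathbb R^m$ and linearly independent regression functions $f_1,\dots,f_m$. The error process is centered and stationary, with covariance kernel
$$K(t,u)=\frac1{2\pi}\int e^{i\omega(t-u)}S(\omega)\,d\omega .$$
Put $\langle\omega\rangle=(1+\omega^2)^{1/2}$. For $s>1/2$ we write $K\in\mathcal K_s$ if the even function $S$ satisfies
$$c_1\langle\omega\rangle^{-2s}\le S(\omega)\le c_2\langle\omega\rangle^{-2s}\tag{1.2}$$
for some $c_1,c_2>0$. This class contains the Matérn kernels of smoothness $\nu=s-1/2$. For integer $s=p$ it also contains the continuous autoregressive, or CAR($p$), kernels. The process has exactly $q$ mean square derivatives, where $q$ is the largest integer strictly below $\nu$.

Dette, Pepelyshev and Zhigljavsky (2016), cited below as DPZ, characterized the BLUE among estimators of the form
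$$\hat\theta_G=\sum_{j=0}^q\int_{[0,T]}y^{(j)}(t)\,G_j(dt),\tag{1.3}$$
where the $G_j$ are vectors of finite signed measures. For CAR($p$) errors, which include the Matérn kernels with half-integer $\nu$, they found that the BLUE consists of a density for $y$ and of values and derivatives at the endpoints. Accordingly, they recommend observing derivatives at the endpoints and spending the other observations on values of $y$. For CAR($p$) errors and smooth $f$, doing so with $N$ equidistant values gives an excess variance $O(N^{-2p})$. We ask how much of this extends to other kernels of the same smoothness, or to other values of $\nu$.

The continuous BLUE goes back to Grenander (1950) and Parzen (1961); see Näther (1985) for a survey. Rates for its discrete approximation were obtained by Sacks and Ylvisaker (1966, 1970) and Ritter (1996), for kernels that are regular off the diagonal and for $f$ of the form $\int K(\cdot,u)\varphi(u)du$. Dette, Konstantinou and Zhigljavsky (2017) treat Markovian errors. In kernel interpolation the same question is called superconvergence. Karvonen, Santin and Wenzel (2025) prove rates for functions in certain interpolation spaces, and point out that membership may involve hidden boundary conditions which depend on the kernel. For some piecewise linear kernels they show that a gain of less than half an order needs no such conditions [see Karvonen, Santin and Wenzel (2026)]. When $S$ is a smooth symbol, the boundary behavior of the underlying Wiener–Hopf equation can be studied by factorization [see Eskin (1981) and Grubb (2015)]. We know of no earlier determination of the rate under (1.2) alone, even for $f\equiv1$.

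Our aim is to find this rate. The results below concern $K\in\mathcal K_s$ and smooth regression functions with $f_1\equiv1$.

* For almost every $T$, and for every $T$ under Matérn errors, equidistant values give an excess variance $O(1/N)$. If $\nu$ is not a half-integer, the order is exactly $1/N$, with or without the endpoint derivatives. Thus, within the Matérn family, these derivatives can improve the order only in the autoregressive cases.
* Arbitrarily close to any Matérn or CAR density there is a density for which, on all sufficiently long intervals, no choice of $N$ values and derivatives beats $1/N$. On these intervals no BLUE of the form (1.3) exists.
* On a prescribed interval, no positive power of $1/N$ is attainable for all kernels of $\mathcal K_s$.

Section 2 deals with equidistant designs, and Section 3 contains the lower bounds for arbitrary designs. The proofs are collected in Section 4.

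## 2. Equidistant designs and the BLUE

### 2.1. The BLUE and the loss of a design

Let $H^r$ be the Sobolev space on $\mathbb R$ with norm $\|\varphi\|_r^2=\int|\hat\varphi|^2\langle\omega\rangle^{2r}d\omega$, where $\hat\varphi(\omega)=\int e^{-i\omega t}\varphi(t)dt$. Let $H^r[0,T]$ be the space of restrictions. We always assume $K\in\mathcal K_s$ and $f_i\in H^s[0,T]$. Positive constants $c,C$ may depend on $K$, $T$ and $f$, but never on the design or its size. The symbol $\asymp$ denotes two-sided bounds with such constants.

Let $\mathcal D_T$ be the space of real distributions in $H^{-s}$ supported in $[0,T]$. We give $H^{-s}$ the inner product
$$(\zeta,\eta)=\frac1{2\pi}\int\hat\zeta\,\overline{\hat\eta}\,S\,d\omega=\langle\eta,K\zeta\rangle,\qquad \widehat{K\zeta}=S\hat\zeta .$$
This is the covariance of the statistics $\langle\zeta,y\rangle$ and $\langle\eta,y\rangle$. Its norm $\|\cdot\|$ is equivalent to $\|\cdot\|_{-s}$.

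Dilation and mollification show that $C_c^\infty(0,T)$ is dense in $\mathcal D_T$. Hence, for $\zeta\in\mathcal D_T$ and $\varphi\in H^s$, the number $\langle\zeta,\varphi\rangle$ depends only on the restriction of $\varphi$ to $[0,T]$. It follows that the point masses span a dense subspace of $\mathcal D_T$.

For $g\in H^s[0,T]$, the Riesz theorem gives a unique $\zeta_g\in\mathcal D_T$ with
$$K\zeta_g=g\quad\text{on }[0,T].\tag{2.1}$$
We write $\zeta_1$ and $\zeta_t$ for the solutions with $g(t)=1$ and $g(t)=t$. Let $M$ be the Gram matrix of $\zeta_{f_1},\dots,\zeta_{f_m}$. The continuous BLUE is $\hat\theta=M^{-1}(\langle\zeta_{f_i},y\rangle)_{i\le m}$, and any unbiased linear estimator $\tilde\theta$ has covariance matrix $M^{-1}+\operatorname{Var}(\tilde\theta-\hat\theta)$.

Since point masses span a dense subspace, discrete unbiased estimators approximate $\hat\theta$. A BLUE among the estimators (1.3) must therefore coincide with $\hat\theta$. If one exists, each $\zeta_{f_i}$ is a sum of derivatives of order at most $q$ of finite measures on $[0,T]$.

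A *design* $\xi$ of size $N$ is a set of $N$ observations $y^{(j)}(t)$ with $t\in[0,T]$ and $0\le j\le q$. Let $V_\xi\subset\mathcal D_T$ be the span of the corresponding functionals, and put $d(g,\xi)=\operatorname{dist}(\zeta_g,V_\xi)$. The BLUE based on $\xi$ has covariance matrix $M_\xi^{-1}$, where $M_\xi$ is the Gram matrix of the projections of the $\zeta_{f_i}$ on $V_\xi$. Define the *loss*
$$L(\xi)=\operatorname{tr}(M_\xi^{-1}-M^{-1}),$$
with $L(\xi)=\infty$ if $M_\xi$ is singular.

We have $x^{-1}-1\ge1-x$ on $(0,1]$ and $x^{-1}-1\le2(1-x)$ on $[1/2,1]$. Applied to the matrix $M^{-1/2}M_\xi M^{-1/2}$, these inequalities give
$$c\sum_i d(f_i,\xi)^2\le L(\xi)\le C\sum_i d(f_i,\xi)^2,\tag{2.2}$$
where the upper bound holds once the sum is small enough. Finally, by duality,
$$d(g,\xi)\asymp\sup\big\{|\langle\zeta_g,\varphi\rangle|:\ \|\varphi\|_s\le1,\ \varphi^{(j)}(t)=0\text{ whenever }y^{(j)}(t)\in\xi\big\}.\tag{2.3}$$

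### 2.2. Regular lengths

Let $J(T)=\|\zeta_1\|^2+\|\zeta_t\|^2$, the trace of the information matrix for a straight line on $[0,T]$. We call $T$ *regular* if
$$J(T+h)-J(T)=O(h)\qquad\text{as }h\downarrow0 .$$
This property depends on the kernel but not on $f$.

**Proposition 2.1.** *For every $K\in\mathcal K_s$, almost every $T>0$ is regular. If $\omega^{-k}S(\omega)$ is nonincreasing on $(0,\infty)$ for some $k\ge0$, then every $T>0$ is regular. This holds for all Matérn and CAR kernels.*

At a regular length, the solution of (2.1) has half an order of additional smoothness. Let $\tau_h$ denote translation by $h$ to the right.

**Lemma 2.1.** *If $T$ is regular and $g\in H^{s+1}[0,T]$, then $\|\zeta_g-\tau_h\zeta_g\|^2\le Ch$ for all $h>0$.*

The proof is related to the translation method of Savaré (1998). It compares nested intervals and so avoids localization, for which (1.2) gives no control. The next lemma shows that the boundary singularity of $\zeta_1$ cannot disappear.

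**Lemma 2.2.** *If $T$ is regular, then $|\langle\zeta_1,e^{-zt}\rangle|\asymp z^{s-1}$ as $z\to+\infty$.*

### 2.3. Matching upper and lower bounds

Let $\xi_N$ consist of the values of $y$ at $N$ equidistant points, including $0$ and $T$. Let $\xi_N^+$ be $\xi_N$ together with the derivatives of orders $1,\dots,q$ at both endpoints.

**Theorem 2.1.** *Let $K\in\mathcal K_s$, let $T$ be regular and let $f_1,\dots,f_m\in H^{s+1}[0,T]$. Then $L(\xi_N^+)\le L(\xi_N)=O(1/N)$.*

**Theorem 2.2.** *Let $K\in\mathcal K_s$, let $T$ be regular and let $f_1\equiv1$. There are $c,h_0>0$ with the following property. Suppose that $0<h\le h_0$ and that the design $\xi$ has no observation in $(0,h)$. If $s$ is an integer, suppose also that $\xi$ does not contain $y^{(q)}(0)$. Then*
$$L(\xi)\ge ch .$$

The number of observations in $[h,T]$ is unrestricted in Theorem 2.2. The first gap alone causes the loss.

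**Corollary 2.1.** *Let the assumptions of Theorem 2.1 hold, with $f_1\equiv1$.*

(i) *If $\nu\ne1/2$, then $L(\xi_N)\asymp1/N$ as $N\to\infty$.*

(ii) *If $\nu\notin\{1/2,3/2,\dots\}$, then $L(\xi_N^+)\asymp1/N$ as $N\to\infty$.*

(iii) *If $\nu-q>1/2$, there is no BLUE of the form (1.3).*

Parts (i) and (ii) follow from the two theorems. In (iii), a BLUE of the form (1.3) would give $\langle\zeta_1,e^{-zt}\rangle=O(z^q)$, which contradicts Lemma 2.2 because $s-1>q$. For example, under Matérn errors with integer $\nu$, the mean has no BLUE of the form (1.3) on any interval.

**Remark 2.1.** The exception in (ii) is necessary. For CAR($p$) errors and $f\in C^{2p}$, the formulas of DPZ express $\zeta_{f_i}$ as endpoint functionals plus a bounded function. Then (2.3) and inequality (4.2) below give $L(\xi_N^+)=O(N^{-2p})$.

**Remark 2.2.** The number $d(g,\xi_N)$ is the error of kernel interpolation of $g$ in the reproducing kernel Hilbert space norm. The proof of Theorem 2.1 thus gives superconvergence by exactly half an order, $d(g,\xi_N)=O(N^{-1/2})$, for every $g\in H^{s+1}[0,T]$ at every regular length. No boundary conditions on $g$ are needed.

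## 3. Lower bounds for arbitrary designs

The obstruction in Theorem 2.2 might be avoided by moving points towards the boundary. We now construct kernels for which no placement helps.

### 3.1. BLUE for autoregressive errors with delay

A *filter of order $\sigma$* is a real distribution $a$, with compact support in $[0,\infty)$, whose Laplace transform $E(z)=\langle a,e^{-zt}\rangle$ satisfies
$$|E(z)|\asymp|1+z|^\sigma,\qquad \operatorname{Re}z\ge0.\tag{3.1}$$
A filter of order $s$ defines a kernel in $\mathcal K_s$ through $S(\omega)=|E(i\omega)|^{-2}$. The CAR($p$) kernels correspond to $a=P(D)\delta_0$, where $D=d/dt$ and $P$ is a real polynomial of degree $p$ with all zeros in $\operatorname{Re}z<0$.

Write $a^\#$ for the reflection of $a$ under $t\mapsto T-t$. The following statement is a form of the reproducing kernel formula of Krein and de Branges [see de Branges (1968) and Dym and McKean (1976)]. We include a short proof in Section 4.

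**Proposition 3.1.** *Let $a$ be a filter of order $s$ supported in $[0,T]$, and let $S(\omega)=|E(i\omega)|^{-2}$. Then $\zeta_1$ is the compactly supported primitive of $E(0)(a-a^\#)$.*

The formula allows us to prescribe the BLUE inside the interval.

**Example 3.1.** Let $P$ be as above, of degree $q+1\ge2$. Let $\mu$ be any finite signed measure with compact support in $(0,T/2)$. For small $\kappa>0$, the distribution
$$a=P(D)\delta_0+\kappa D^{q+1}\mu$$
is a filter of order $q+1$. By Proposition 3.1, $\zeta_1$ is the CAR solution plus $\kappa P(0)\{D^q\mu+(D^q\mu)^\#\}$. So the mean has a BLUE of the form (1.3), with $G_q$ a nonzero multiple of $\mu$ on $(0,T/2)$.

If $(H_j)$ is another representation, then $\sum_j(-D)^j(G_j-H_j)=0$. Integrating $q$ times shows that $G_q-H_q$ is absolutely continuous on $(0,T)$. For a Cantor measure $\mu$, every representation therefore integrates $y^{(q)}$ against a measure with a singular continuous part. Hence the smoothness assumption in property (P4) of DPZ, which removes the continuous parts of $G_1,\dots,G_q$, cannot be dropped.

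### 3.2. Kernels close to the Matérn and CAR kernels

Let $\rho_n=\pm1$ be the Rudin–Shapiro signs, which satisfy
$$\sup_x\Big|\sum_{n=1}^k\rho_ne^{inx}\Big|\le5\sqrt k\qquad\text{for all }k\tag{3.2}$$
[see Rudin (1959)]. For $r>0$ and $\sigma>1/2$, define the periodic distribution
$$W_\sigma(t)=\sum_{n\ge1}\rho_n\,n^{\sigma-1}\cos(2\pi nt/r).$$
At every small scale, its oscillation is spread over a fixed proportion of the period. This is what defeats all designs.

**Lemma 3.1.** *Let $K\in\mathcal K_s$, $f_1\equiv1$, $T\ge4r$ and $s\le\sigma<s+1/2$. Suppose that $\zeta_1=b_0+b_1W_\sigma$ on $(2r,4r)$, with constants $b_0$ and $b_1\neq0$. Then every design of size $N\ge1$ satisfies*
$$L(\xi)\ge cN^{-1+2(\sigma-s)},$$
*and there is no BLUE of the form (1.3).*

**Theorem 3.1.** *Let $S_0(\omega)=(\beta^2+\omega^2)^{-s}$ with $\beta>0$ and $s>1/2$, or let $S_0$ be a CAR($p$) density and $s=p$. For every $\delta\in(0,1)$ there are $T_0>0$ and a spectral density $S$ with*
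$$(1-\delta)S_0\le S\le(1+\delta)S_0$$
*such that the following holds for every $T\ge T_0$ and every model (1.1) with $f_1\equiv1$.*

(i) *There is $c>0$ such that $L(\xi)\ge c/N$ for all $N\ge1$ and all designs of size $N$.*

(ii) *There is no BLUE of the form (1.3).*

*In the CAR case, $T_0>0$ can be prescribed arbitrarily.*

For these kernels, smooth $f$ with $f_1\equiv1$, and almost every $T\ge T_0$, Theorem 2.1 shows that the optimal order is exactly $1/N$. Equidistant values attain it. In the CAR case, a perturbation that changes the variance of each linear statistic by a factor within $1\pm\delta$ thus turns the rate $N^{-2p}$ into $N^{-1}$.

### 3.3. Exceptional lengths

The regularity assumption cannot be removed from Theorem 2.1, even if optimal designs are allowed.

**Theorem 3.2.** *For every $s>1/2$, $T>0$ and $\alpha\in(0,1)$ there is $K\in\mathcal K_s$ such that, in every model (1.1) on $[0,T]$ with $f_1\equiv1$,*
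$$L(\xi)\ge cN^{-\alpha}$$
*for all $N\ge1$ and all designs of size $N$.*

Here the ratio $c_2/c_1$ in (1.2) is allowed to depend on $\alpha$. The proof shows that the BLUE of the mean for a suitable process of order $s+(1-\alpha)/2$ is also the BLUE for a process of order $s$.

The sampling argument used there follows the approach to exponential bases through the Muckenhoupt condition [see Pavlov (1979)]. Related work includes Bessonov (2016), who studies the information for the mean as a function of the length for errors comparable to white noise, and Denisov (2016), who constructs growing orthogonal polynomials for weights bounded above and below. Neither considers designs.

## 4. Appendix

### 4.1. Proof of Proposition 2.1

We have
$$\|\zeta_g\|^2=\sup_{0\ne\zeta\in\mathcal D_T}\langle\zeta,g\rangle^2/\|\zeta\|^2 .$$
Hence $J$ is nondecreasing, and it has a finite derivative almost everywhere by Lebesgue's theorem.

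Now let $\omega^{-k}S(\omega)$ be nonincreasing and let $\lambda>1$. Each $\zeta\in\mathcal D_{\lambda T}$ satisfies $\hat\zeta(\omega)=\hat\eta(\lambda\omega)$ for some $\eta\in\mathcal D_T$. Then
$$\langle\zeta,1\rangle=\langle\eta,1\rangle,\qquad\langle\zeta,t\rangle=\lambda\langle\eta,t\rangle,\qquad\|\zeta\|^2\ge\lambda^{-k-1}\|\eta\|^2,$$
the last because $S(\omega/\lambda)\ge\lambda^{-k}S(\omega)$. So $J(\lambda T)\le\lambda^{k+3}J(T)$, and $T$ is regular. For Matérn and CAR densities, $\omega S'(\omega)/S(\omega)$ is bounded, so a suitable $k$ exists. ∎

### 4.2. Proof of Lemma 2.1

It suffices to consider small $h$. We indicate the interval in (2.1) by a superscript. The solution on a subinterval is the orthogonal projection of the solution on the larger interval. Thus, for $g=1$ and $g=t$,
$$\|\zeta_g^{[0,T+h]}-\zeta_g^{[0,T]}\|^2\le J(T+h)-J(T)=O(h).$$
By linearity, the bound $O(h)$ holds uniformly for affine $g$ with bounded coefficients. The reflection $t\mapsto T+h-t$ is an isometry, so the same bound holds with $[h,T+h]$ in place of $[0,T]$. By stationarity,
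$$\zeta_1^{[h,T+h]}=\tau_h\zeta_1,\qquad\zeta_t^{[h,T+h]}=\tau_h(\zeta_t+h\zeta_1).$$
The triangle inequality proves the lemma for affine $g$.

For general $g\in H^{s+1}[0,T]$, put $I=\|\zeta_1\|^2$, $\ell(t)=t-T/2$ and $b_1=\langle\zeta_{g'},1\rangle/I$. The distribution $\zeta_{g'-b_1}$ has total mass zero. It is therefore the derivative of some $\eta\in H^{1-s}$ supported in $[0,T]$. Since $(K\eta)'=g'-b_1$ on $[0,T]$, there is a constant $b_0$ such that
$$\eta=\zeta_{g-b_1\ell-b_0},\qquad\eta'=\zeta_{g'-b_1}.\tag{4.1}$$
Now $\zeta_g=\eta+\zeta_{b_1\ell+b_0}$ and $\|\eta-\tau_h\eta\|\le h\|\eta'\|$, so the affine case finishes the proof. ∎

### 4.3. Proof of Theorem 2.1

Let $\zeta=\zeta_{f_i}$ and $R\ge1$. For $|\omega|\ge R$, the average of $|1-e^{i\omega h}|^2$ over $h\in(0,2/R)$ is at least $1$. Averaging the bound of Lemma 2.1 gives
$$\int_{|\omega|\ge R}|\hat\zeta|^2\langle\omega\rangle^{-2s}d\omega\le C/R .$$
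Since $2s>1$, summation over dyadic ranges then gives
$$\int_{|\omega|\le R}|\hat\zeta|^2d\omega\le CR^{2s-1}.$$

Let $N$ be large and $h=T/(N-1)$. Let $\varphi$ vanish at the points of $\xi_N$, with $\|\varphi\|_s\le1$. We use the standard inequality
$$\|\varphi\|_{L^2(0,T)}\le Ch^s.\tag{4.2}$$
It follows from the Bramble–Hilbert lemma, applied after rescaling to blocks of $\lceil s\rceil+1$ consecutive points [see Dupont and Scott (1980) for fractional $s$].

Take an extension operator from $[0,T]$ to $\mathbb R$ that is bounded in both $L^2$ and $H^s$. It yields a function $\psi$ equal to $\varphi$ on $[0,T]$, with $\|\psi\|_0\le Ch^s$ and $\|\psi\|_s\le C$. Splitting the Fourier integral at $R=1/h$, we obtain
$$|\langle\zeta,\varphi\rangle|=|\langle\zeta,\psi\rangle|\le C\big(h^{1/2-s}\|\psi\|_0+h^{1/2}\|\psi\|_s\big)\le Ch^{1/2}.$$
The theorem follows from (2.3) and (2.2). ∎

### 4.4. Proof of Lemma 2.2

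Fix a smooth function $\chi$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[-1/2,\infty)$. Let $g$ be affine, let $\psi$ be a Schwartz function and let $0<h\le1$. Telescoping gives
$$\langle\zeta_g,\psi(\cdot/h)\rangle=\sum_{j\ge0}\langle\zeta_g-\tau_h\zeta_g,\ \psi(\cdot/h+j)\rangle .$$
The distribution on the right is supported in $[0,\infty)$, so each test function may be multiplied by $\chi(\cdot/h)$. We also have $\|\varphi(\cdot/h)\|_s\le h^{1/2-s}\|\varphi\|_s$. Lemma 2.1 therefore yields
$$h^{s-1}|\langle\zeta_g,\psi(\cdot/h)\rangle|\le C\sum_{j\ge0}\|\chi\,\psi(\cdot+j)\|_s .\tag{4.3}$$
The right side is a continuous seminorm on the Schwartz space.

Put $e_z(t)=e^{-zt}$, $u(z)=\langle\zeta_1,e_z\rangle$ and $v(z)=\langle\zeta_\ell,e_z\rangle$. Taking $\psi(x)=\chi(x)e^{-x}$ and $h=1/z$ in (4.3) gives
$$|u(z)|+|v(z)|\le Cz^{s-1},\qquad z\ge1.\tag{4.4}$$

For the lower bound we use a case of the Christoffel–Darboux identity of de Branges (1968), which can be derived directly. Apply (4.1) to $g=e_z$, so that $b_1=-zu/I$. We have $(\eta',\eta)=0$ by stationarity, $(\eta',\zeta_1)=0$ by construction, and $(\zeta_1,\zeta_\ell)=0$ by reflection. Hence
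$$0=(z\zeta_{e_z}+b_1\zeta_1,\ \zeta_{e_z}-b_1\zeta_\ell)=z\|\zeta_{e_z}\|^2-zb_1v+b_1u ,$$
that is,
$$I\,\|\zeta_{e_z}\|^2=u\,(u-zv).\tag{4.5}$$

Let $\varphi$ be the derivative of order $\lceil s\rceil$ of a nonzero, nonnegative function in $C_c^\infty(0,1)$. For $z\ge1/T$ we have $\varphi(z\cdot)\in\mathcal D_T$, and
$$\langle\varphi(z\cdot),e_z\rangle=c/z,\qquad\|\varphi(z\cdot)\|^2\le Cz^{-2s-1}\int|\hat\varphi(\omega)|^2|\omega|^{-2s}d\omega\le Cz^{-2s-1}.$$
Thus $\|\zeta_{e_z}\|^2\ge cz^{2s-1}$. By (4.4), $|u-zv|\le Cz^s$. So (4.5) gives $|u(z)|\ge cz^{s-1}$ for large $z$. ∎

### 4.5. Proof of Theorem 2.2

Suppose the statement is false. By (2.2), there are $h_n\to0$ and designs $\xi^{(n)}$ satisfying the assumptions with $h=h_n$, such that $d(1,\xi^{(n)})^2/h_n\to0$. Define
$$\langle Z_n,\psi\rangle=h_n^{s-1}\langle\zeta_1,\psi(\cdot/h_n)\rangle .$$
By (4.3), a subsequence converges weakly to a tempered distribution $Z$ supported in $[0,\infty)$. Its Laplace transform is $U(z)=\lim h_n^{s-1}u(z/h_n)$. Lemma 2.2 gives
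$$|U(z)|\asymp z^{s-1},\qquad z>0.\tag{4.6}$$

Suppose that $\psi\in C_c^\infty(-1,1)$ and that, for every $n$, all observations of $\xi^{(n)}$ vanish on $\psi(\cdot/h_n)$. Then (2.3) gives
$$|\langle Z_n,\psi\rangle|\le Ch_n^{-1/2}d(1,\xi^{(n)})\|\psi\|_s\to0 .\tag{4.7}$$
This applies to every $\psi\in C_c^\infty(0,1)$. Hence $Z$ is the sum of a distribution supported at $0$ and a tempered distribution supported in $[1,\infty)$. It follows that
$$U(z)=Q(z)+O(e^{-z/2})\qquad\text{as }z\to\infty,$$
with a polynomial $Q$. By (4.6), $Q\neq0$ and $\deg Q=s-1$. This is impossible if $s$ is not an integer.

If $s$ is an integer, then $\deg Q=q$. Choose $\psi\in C_c^\infty(-1,1)$ equal to $x^q$ near $0$. Since $y^{(q)}(0)$ is not observed, (4.7) gives $\langle Z,\psi\rangle=0$. But $\langle Z,\psi\rangle$ is $(-1)^qq!$ times the leading coefficient of $Q$, a contradiction. ∎

### 4.6. Proof of Proposition 3.1

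Let $\zeta$ be the stated primitive. It is supported in $[0,T]$ because $a-a^\#$ has total mass zero. Its Laplace transform is
$$E(0)\{E(z)-e^{-zT}E(-z)\}/z .$$
So $\hat\zeta(\omega)=O(\langle\omega\rangle^{s-1})$ and $\zeta\in\mathcal D_T$. For $0\le t\le T$,
$$K\zeta(t)=\frac{E(0)}{2\pi i}\int_{-i\infty}^{i\infty}\Big\{\frac{e^{zt}}{E(-z)}-\frac{e^{z(t-T)}}{E(z)}\Big\}\frac{dz}z .$$
The integrand is regular at $0$, so we may indent the path to the right of $0$. Close the path in the left half-plane for the first term and in the right half-plane for the second. By (3.1), both integrands are $O(|z|^{-1-s})$ on the large arcs. The only enclosed pole is that of the first term at $0$, and it gives $K\zeta(t)=1$. ∎

### 4.7. Proof of Lemma 3.1

Fix a nonzero even real function $\varphi\in C_c^\infty(-1,1)$ with integral zero, and put
$$F_h(x)=\Big\langle W_\sigma,\frac1h\varphi\Big(\frac{\cdot-x}h\Big)\Big\rangle=\sum_{n\ge1}\rho_nw_h(n)\cos\frac{2\pi nx}r,\qquad w_h(v)=v^{\sigma-1}\hat\varphi\Big(\frac{2\pi hv}r\Big).$$
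Summation by parts and (3.2) give
$$\sup_x|F_h(x)|\le5\int_1^\infty v^{1/2}|w_h'(v)|\,dv\le Ch^{1/2-\sigma}.$$
The mean of $F_h^2$ over a period is $\frac12\sum_nw_h(n)^2$, which is at least $ch^{1-2\sigma}$ for small $h$. Together these bounds give $\kappa_0>0$ and $h_0\le\min(1,r/2)$ such that, for $h\le h_0$,
$$|F_h(x)|\ge ch^{1/2-\sigma}\quad\text{on a set }X_h\subset[5r/2,7r/2]\text{ of measure at least }\kappa_0 .\tag{4.8}$$

Given a design of size $N$, take $h=\min(h_0,\kappa_0/3)/N$. Remove from $X_h$ all points within distance $h$ of an observation point. The remaining set has measure at least $\kappa_0/3$. A maximal $2h$-separated subset $x_1,\dots,x_n$ of it has $n\ge\kappa_0/(12h)$ points. Put
$$\psi(t)=\sum_{j=1}^n\operatorname{sign}F_h(x_j)\ \varphi\Big(\frac{t-x_j}h\Big).$$
This function is supported in $(2r,4r)$, has integral zero, and vanishes near every observation point. By (4.8),
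$$|\langle\zeta_1,\psi\rangle|\ge cnh^{3/2-\sigma}.$$

The summands have disjoint supports, so $\|\psi\|_k^2\le Cnh^{1-2k}$ for $k=0$ and $k=\lceil s\rceil$. Hölder's inequality gives the same bound for $k=s$. By (2.3),
$$d(1,\xi)^2\ge cnh^{2+2(s-\sigma)}\ge ch^{1+2(s-\sigma)},$$
and (2.2) proves the bound on the loss.

If a BLUE of the form (1.3) existed, $\zeta_1$ would be a sum of derivatives of order at most $q$ of finite measures. Fubini's theorem would give $\int_{X_h}|F_h|\,dx=O(h^{-q})$. This contradicts (4.8), because $\sigma-1/2\ge\nu>q$. ∎

### 4.8. Proof of Theorem 3.1

We construct the filter for an arbitrary order $\sigma>1/2$, since it is needed again in Section 4.9.

The function $(\beta+z)^\sigma$ is the Laplace transform of a distribution on $[0,\infty)$ that equals $e^{-\beta t}t^{-\sigma-1}/\Gamma(-\sigma)$ for $t>0$. Here $1/\Gamma(-\sigma)=0$ if $\sigma$ is an integer. Remove the part on $(r,\infty)$ and call the result $a_0$. Its transform satisfies
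$$\Big|\frac{E_0(z)}{(\beta+z)^\sigma}-1\Big|\le\frac{(\beta r)^{-\sigma}}{\sigma|\Gamma(-\sigma)|},\qquad\operatorname{Re}z\ge0 .\tag{4.9}$$
So $a_0$ is a filter of order $\sigma$ when $\beta r$ is large. In the CAR case, take instead $a_0=P(D)\delta_0$ and any $r>0$.

Choose a real $\chi\in C_c^\infty(r,5r)$ equal to $1$ on $[2r,4r]$, and put
$$a=a_0+\kappa\,(\chi W_\sigma)' .\tag{4.10}$$
Since $\hat\chi$ decreases rapidly,
$$|\widehat{\chi W_\sigma}(\omega)|\le\sum_{n\ne0}|n|^{\sigma-1}|\hat\chi(\omega-2\pi n/r)|\le C\langle\omega\rangle^{\sigma-1}.$$
The Laplace transform of $(\chi W_\sigma)'$ is therefore $O(|1+z|^\sigma)$ on the imaginary axis. It has at most polynomial growth in $\operatorname{Re}z\ge0$, so the Phragmén–Lindelöf principle extends the bound to this half-plane. Thus, for small $\kappa>0$, $a$ is a filter of order $\sigma$ supported in $[0,5r]$, and $E/E_0\to1$ uniformly in the half-plane as $\kappa\to0$.

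Now let $\sigma=s$ and $S(\omega)=|E(i\omega)|^{-2}$. Choose $r$ large in the Matérn case, and then $\kappa$ small, so that $|S/S_0-1|\le\delta$. Put $T_0=10r$. For $T\ge T_0$, both $a_0$ and $a^\#$ vanish on $(2r,4r)$. Proposition 3.1 gives
$$\zeta_1=b_0+\kappa E(0)W_s\qquad\text{on }(2r,4r).$$
Both assertions follow from Lemma 3.1. ∎

### 4.9. Proof of Theorem 3.2

Put $\gamma=(1-\alpha)/2\in(0,1/2)$, $\sigma=s+\gamma$ and $r=T/10$. Take the filter (4.10) of order $\sigma$, with $\beta$ large and $\kappa$ small. It is supported in $[0,T/2]$. Let $\zeta$ be the compactly supported primitive of $a-a^\#$. Then
$$\hat\zeta(\omega)=2e^{-i\omega T/2}\frac{B(\omega)}\omega,\qquad B(w)=\frac{e^{iwT/2}E(iw)-e^{-iwT/2}E(-iw)}{2i}.$$
We have $\hat\zeta=O(\langle\omega\rangle^{\sigma-1})$, so $\zeta\in H^{-s}$ because $\gamma<1/2$. Also, $\zeta=b_0+\kappa W_\sigma$ on $(2r,4r)$. By Lemma 3.1, it suffices to find $K\in\mathcal K_s$ for which $\zeta_1$ is a nonzero multiple of $\zeta$.

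**I. The zeros of $B$.** The function $\Theta(z)=e^{-zT/2}E(-z)/E(z)$ is analytic in $\operatorname{Re}z\ge0$ and has modulus $1$ on the imaginary axis. It has at most polynomial growth, since its numerator is the Laplace transform of a distribution on $[0,T/2]$. Hence $|\Theta|\le1$. With $z=iw$ we have
$$2iB(w)=e^{zT/2}E(z)\{1-e^{-zT/2}\Theta(z)\}.$$
Since $B$ is real on the real line, it follows that in both half-planes
$$|B(w)|\ge c\,e^{T|\operatorname{Im}w|/2}\min(1,|\operatorname{Im}w|).\tag{4.11}$$
Thus the zero set $\Lambda$ of $B$ is real. It is symmetric and contains $0$, since $B$ is odd.

On the real line,
$$B(\omega)=|E(i\omega)|\sin\Phi(\omega),\qquad\Phi(\omega)=\omega T/2+\arg E(i\omega).$$
By $|\Theta|\le1$ and the Cauchy–Riemann equations, $\arg\Theta(i\omega)$ is nonincreasing. This gives $\Phi'\ge T/4$.

Next, $ta$ is the product of $a$ with a function in $C_c^\infty$. Its Fourier transform is the convolution of $\hat a$ with a Schwartz function, so $E'(i\omega)=O(\langle\omega\rangle^\sigma)$ and $\Phi'\le C$. Consequently the points of $\Lambda$ are uniformly separated, and for $\lambda\in\Lambda$,
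$$|B'(\lambda)|\ge c\langle\lambda\rangle^\sigma,\qquad|\sin\Phi(\omega)|\le C\min(1,|\omega-\lambda|).\tag{4.12}$$

**II. A sampling inequality.** We show that, for some $c_0>0$ and all complex $\eta\in C_c^\infty(0,T)$,
$$c_0\int|\hat\eta(\omega)|^2\langle\omega\rangle^{-2s}d\omega\le\sum_{\lambda\in\Lambda}|\hat\eta(\lambda)|^2\langle\lambda\rangle^{-2s}.\tag{4.13}$$
Put $F(w)=e^{iwT/2}\hat\eta(w)$ and $b_\lambda=F(\lambda)/B'(\lambda)$. For every $k$ we have $|F(w)|\le C_k(1+|w|)^{-k}e^{T|\operatorname{Im}w|/2}$. By (4.11), the entire function
$$A(w)=\frac{F(w)}{B(w)}-\sum_{\lambda\in\Lambda}\frac{b_\lambda}{w-\lambda}$$
satisfies $|A(w)|\le C_\eta/|\operatorname{Im}w|$. On the circle $|w|=R$ we have $|w^2-R^2|=2R|\operatorname{Im}w|$. The maximum principle gives $|(w^2-R^2)A(w)|\le2C_\eta R$ inside the circle. Letting $R\to\infty$ shows that $A=0$.

Choose a nonnegative $\psi\in C_c^\infty$ with integral $1$, whose translates by the points of $\Lambda$ have disjoint supports. Put $g=\sum_\lambda b_\lambda\psi(\cdot-\lambda)$, and write $\tilde g(\omega)=\mathrm{p.v.}\int g(x)(\omega-x)^{-1}dx$. The function $\tilde\psi$ is bounded and equals $\omega^{-1}+O(\omega^{-2})$ at infinity. Hence, by (4.12),
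$$|\sin\Phi(\omega)|\,\Big|\frac1{\omega-\lambda}-\tilde\psi(\omega-\lambda)\Big|\le C\langle\omega-\lambda\rangle^{-2}.$$
Together with $A=0$, this gives
$$\frac{|F(\omega)|}{|E(i\omega)|}\le|\tilde g(\omega)|+C\big(|g|*\langle\cdot\rangle^{-2}\big)(\omega).$$

The Hilbert transform is bounded on $L^2(\langle\omega\rangle^{2\gamma}d\omega)$ for $|\gamma|<1/2$ [see Hunt, Muckenhoupt and Wheeden (1973)]. Convolution with $\langle\cdot\rangle^{-2}$ is bounded on the same space, because $\langle\omega\rangle^{\gamma-2}$ is integrable. Therefore
$$\int|F|^2\langle\omega\rangle^{-2s}d\omega\le C\int|g|^2\langle\omega\rangle^{2\gamma}d\omega\le C\sum_\lambda|b_\lambda|^2\langle\lambda\rangle^{2\gamma},$$
with constants independent of $\eta$. The first bound in (4.12) now gives (4.13).

**III. Construction of the kernel.** Put
$$k(t)=\sum_{\lambda\in\Lambda}\langle\lambda\rangle^{-2s}e^{i\lambda t}.$$
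By (4.13), the continuous function $k(t)-c_0\int e^{i\omega t}\langle\omega\rangle^{-2s}d\omega$ is positive definite on $(-T,T)$. By the extension theorem of Krein (1940), such a function equals $\int e^{i\omega t}\mu(d\omega)$ on $(-T,T)$ for a finite measure $\mu\ge0$. We may take $\mu$ even.

Fix $\varphi\in C_c^\infty(0,T)$ with $\hat\varphi(0)\ne0$. Testing with $e^{ixt}\varphi(t)$ gives
$$\int|\hat\varphi(\omega-x)|^2\mu(d\omega)\le\sum_\lambda\langle\lambda\rangle^{-2s}|\hat\varphi(\lambda-x)|^2\le C\langle x\rangle^{-2s}.$$
Hence $\mu([x,x+1])\le C\langle x\rangle^{-2s}$ for all $x$.

It remains to replace $\mu$ by a density. Let $\chi_0\in C_c^\infty$ be real, even and equal to $1$ on $[-T,T]$. Define the even Schwartz function $\psi_\delta$ by
$$\int e^{i\omega t}\psi_\delta(\omega)\,d\omega=e^{-\delta t^2}+\chi_0(t)\big(1-e^{-\delta t^2}\big).$$
The right side equals $1$ on $[-T,T]$. Its first term is the transform of a positive function, and its second term tends to zero in the Schwartz space as $\delta\downarrow0$. Thus $\psi_\delta\ge-o(1)\langle\omega\rangle^{-2s-2}$, and the bound on $\mu$ yields
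$$-o(1)\langle\omega\rangle^{-2s}\le(\mu*\psi_\delta)(\omega)\le C_\delta\langle\omega\rangle^{-2s}.$$
For small $\delta$, the density
$$S=2\pi\{c_0\langle\omega\rangle^{-2s}+\mu*\psi_\delta\}$$
satisfies (1.2). Its kernel is $K(t,u)=k(t-u)$ for $|t-u|<T$.

Finally, let $\eta\in C_c^\infty(0,T)$. In a neighborhood of $[0,T]$,
$$K\eta(t)=\sum_{\lambda\in\Lambda}\langle\lambda\rangle^{-2s}\hat\eta(\lambda)e^{i\lambda t},$$
and the series converges uniformly with all its derivatives. The function $\hat\zeta$ vanishes on $\Lambda\setminus\{0\}$, and $\hat\zeta(0)=2B'(0)\ne0$. Hence
$$(\zeta,\eta)=\langle\zeta,K\eta\rangle=\hat\zeta(0)\,\langle\eta,1\rangle .$$
Since such $\eta$ are dense in $\mathcal D_T$, we obtain $\zeta_1=\zeta/\hat\zeta(0)$. Lemma 3.1 gives $L(\xi)\ge cN^{-1+2\gamma}=cN^{-\alpha}$. ∎
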